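\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\title{On the Exact Stability of Half-Spaces and Projected Sample Quantiles under Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the direction of a linear projection is estimated, the stability of its sample quantile depends on the probability that two nearby half-spaces disagree. For a perturbation of size $\eps$, Lakshminarayan (2026) bounds this probability by $O(\sqrt\eps)$ under a finite mean, and by $O(\eps)$ under a further condition on a conditional law. We find its exact worst-case order when only a moment of order $s$ and local H\"older smoothness of order $\beta$ of the projected densities are assumed. The order is $\eps^\theta$ with $\theta=\min\{1,s,s(1+\beta)/(1+s)\}$, multiplied by $(\log1/\eps)^{s/(1+s)}$ when $\beta s=1$ and $s\ge1$. A finite mean and Lipschitz projected densities, two hypotheses of that paper, lie on this critical curve and give $\eps\sqrt{\log1/\eps}$.

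We then obtain matching upper and lower bounds for the terms of the Q-Q orthogonality decomposition at a $\sqrt n$-consistent direction. For $\beta\ge1/2$, the Bahadur remainder has worst-case order $n^{-3/4}$, $n^{-3/4}\sqrt{\log\log n}$ or $n^{-3/4}\sqrt{\log n}$, according to $(s,\beta)$. We also identify all pairs $(s,\beta)$ that guarantee $\sqrt n$-consistency of the estimated Value-at-Risk.
\end{abstract}

\section{Notation}

\begin{itemize}
\item $R\in\R^p$: Return vector with law $P$, where $p\ge2$ is fixed
\item $P_n$: Empirical law of $n$ independent copies of $R$
\item $L(w)=-w^\top R$: Loss at the weight vector $w$
\item $w_0\ne0$, $\alpha\in(0,1)$, $q_0$: Reference weights, level and quantile
\item $A_{w,t}=\{r:-w^\top r\le t\}$, $B=A_{w_0,q_0}$: Perturbed and reference half-spaces
\item $F(w,t)=P(A_{w,t})$, $F_n(w,t)=P_n(A_{w,t})$: Projected distribution functions
\item $f(w,t)$: Density of $L(w)$ at $t$
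\item $q_\alpha(w)$, $\hat q_\alpha(w)$: Smallest $t$ with $F(w,t)\ge\alpha$, respectively $F_n(w,t)\ge\alpha$
\item $D_1(w)=q_\alpha(w)-q_0$: Directional component
\item $D_2(w)=\{\alpha-F_n(w,q_\alpha(w))\}/f(w,q_\alpha(w))$: Empirical component
\item $D_3(w)=\hat q_\alpha(w)-q_\alpha(w)-D_2(w)$: Bahadur remainder
\item $\Omega_n(w)=(F_n-F)(w,q_\alpha(w))-(F_n-F)(w_0,q_0)$: Local oscillation
\item $|I|$, $|\mu|$: Length of an interval and total mass of a measure
\end{itemize}

\section{Introduction}

The Value-at-Risk of a portfolio is a quantile of the projection $L(w)$. In practice the weights are estimated, and the reported value is $\hat q_\alpha(\hat w)$. For a fixed direction, Bahadur \cite{bahadur} linearized the sample quantile and Kiefer \cite{kiefer} found the exact order of the remainder. For an estimated direction, Lakshminarayan \cite{source} proposed the Q-Q orthogonality decomposition
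\[
\hat q_\alpha(\hat w)-q_0=D_1(\hat w)+D_2(\hat w)+D_3(\hat w).
\]
That analysis rests on the probability $P(A_{w,t}\triangle B)$ for $(w,t)$ within $\eps$ of $(w_0,q_0)$. Lemma~1 of \cite{source} bounds it by $C\sqrt\eps$ when $\E\|R\|<\infty$. Theorem~2 there gives $C\eps$ under a multivariate $t$ model, assuming a bound on the conditional law of one projection given another. Theorem~4 there gives $D_3=O_P(n^{-3/4}\log n)$. It assumes that the projected density is locally Lipschitz, which we read as jointly in $(w,t)$. It also assumes regularity of $q_\alpha$, a uniform Bahadur representation, and the bound $O_P(n^{-3/4}\log n)$ on the local oscillation.

The best general bound on the symmetric difference that we know is due to Avikainen \cite[Theorem~3.4]{avikainen}; see Taguchi \cite{taguchi} for an extension. If $L(w_0)$ has a bounded density and $\E\|R\|^s<\infty$, it gives $C\eps^{s/(1+s)}$. For arbitrary perturbations of a random variable this exponent is optimal, even when the variable is uniform. First-order results are usually derived from the joint law instead. The derivative of Value-at-Risk is computed from a joint density by Gouri\'eroux, Laurent and Scaillet \cite{gls}, and from a conditional density and continuous conditional moments by Tasche \cite{tasche}.

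On the empirical side, Ahidar-Coutrix and Berthet \cite{acb} proved a Bahadur--Kiefer representation that is uniform over directions. Ahidar-Coutrix \cite{ac} obtained the uniform order $n^{-3/4}\sqrt{\log n}$ in probability without moment assumptions, with exact constants for a class of laws of bounded support. Those results concern a fixed family of directions. A $\sqrt n$-consistent estimator ranges over a shrinking family, and there the answer depends on the tails.

\section{Our Contribution}

We determine how far the bounds of \cite{source} can be improved using only a moment and the one-dimensional laws near $(w_0,q_0)$. No joint or conditional density is assumed.

The main step is to show that smoothness of $f(w,t)$ in the \emph{direction} $w$ limits the mass that lies close to the quantile hyperplane and far from the origin. For every $\beta>0$ this improves the exponent $s/(1+s)$. Explicit perturbations of a multivariate $t$ law show that the resulting bounds are exact, logarithms included.

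Under a finite mean and Lipschitz projected densities, the bound $\sqrt\eps$ improves to $\eps\sqrt{\log1/\eps}$ and no further. The additional assumptions in Theorem~4 of \cite{source} become conclusions. The local oscillation has worst-case order $n^{-3/4}(\log n)^{1/4}$, and the remainder has worst-case order $n^{-3/4}$. The finite mean cannot be traded for smoothness. We construct a law that has exactly the projected distribution functions of a multivariate $t$ law near $(w_0,q_0)$, but whose symmetric differences exceed an arbitrarily small power of $\eps$.

\section{Preliminaries and Assumptions}

Fix $s>0$, $\beta\ge0$, $0<a\le1$ and $M\ge1$, and let
$\mathcal W=\{(w,t):\|w-w_0\|\le a,\ |t-q_0|\le a\}$.
The class $\mathcal P_{s,\beta}$ consists of the laws $P$ with the following properties.
\begin{itemize}
\item $\E\|R\|^s\le M$ and $F(w_0,q_0)=\alpha$.
\item For $\|w-w_0\|\le a$, the law of $L(w)$ has a density $f(w,\cdot)$ on $[q_0-a,q_0+a]$.
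\item $1/M\le f\le M$ on $\mathcal W$, and $\|f\|_{C^\beta(\mathcal W)}\le M$.
\end{itemize}
For $\beta>0$, let $j=\lceil\beta\rceil-1$. The $C^\beta$ norm is the largest of the supremum norms of the derivatives of order at most $j$ and the $(\beta-j)$-H\"older constants of those of order $j$. Thus $\beta=1$ means Lipschitz. For $\beta=0$ the norm is the supremum norm. The class is convex.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters, but not on $P\in\mathcal P_{s,\beta}$, $\eps$ or $n$. Throughout, $\eps$ is sufficiently small and $n$ is sufficiently large. Upper bounds hold for all $a$ and $M$. Lower bounds hold when $a$ is small enough and $M$ is large enough, in terms of $(p,w_0,q_0,\alpha,s,\beta)$.

\subsection{A maximal inequality}

We use the following case of \cite[Corollary~5.1]{cck}. Let $\mathcal C$ be a pointwise measurable VC class of subsets of a set $G$. Suppose that $P(A)\le\sigma^2$ for all $A\in\mathcal C$ and that $P(G)\le\Gamma\sigma^2$, where $\Gamma\ge1$. Then
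\begin{equation}\label{maximal}
\E\sup_{A\in\mathcal C}|P_n(A)-P(A)|\le C\left\{\sigma\sqrt{\frac{\log2\Gamma}{n}}+\frac{\log2\Gamma}{n}\right\},
\end{equation}
where $C$ depends only on the VC dimension. We apply this to half-spaces or slabs indexed by an open parameter set and intersected with a fixed set. Such classes are pointwise measurable, and their VC dimension is bounded in terms of $p$. In particular, $\E\sup_{w,t}|F_n-F|\le Cn^{-1/2}$.

\section{Main Result and Organization of the Paper}

Define
\[
\theta=\min\Big\{1,\ s,\ \frac{s(1+\beta)}{1+s}\Big\},\qquad
\omega(\eps)=\begin{cases}\eps\,(\log1/\eps)^{s/(1+s)}&\text{if }\beta s=1\text{ and }s\ge1,\\ \eps^\theta&\text{otherwise.}\end{cases}
\]
Let $\omega^\circ=\omega$, except that $\omega^\circ(\eps)=\eps$ when $s=\beta=1$.

\begin{theorem}[Exact population stability]\label{thm:pop}
For every $s>0$ and $\beta\ge0$, as $\eps\to0$,
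\[
\sup_{P\in\mathcal P_{s,\beta}}\ \sup_{\|w-w_0\|\le\eps,\ |t-q_0|\le\eps}P(A_{w,t}\triangle B)\asymp\omega(\eps),
\qquad
\sup_{P\in\mathcal P_{s,\beta}}\ \sup_{\|w-w_0\|\le\eps}|D_1(w)|\asymp\omega^\circ(\eps).
\]
\end{theorem}

The empirical counterpart, Theorem~\ref{thm:main}, is stated once the examples are available. Table~\ref{tab} summarizes both theorems.

\begin{table}[ht]
\centering\small
\caption{Exact worst-case orders. The last three columns refer to $\sqrt n$-consistent directions, and the last requires $\beta\ge1/2$.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Regime&$P(A_{w,t}\triangle B)$&$D_1$&$\Omega_n$&$D_3$\\\midrule
$s\ge1$, $\beta s>1$&$\eps$&$n^{-1/2}$&$n^{-3/4}$&$n^{-3/4}$\\
$s=\beta=1$&$\eps\sqrt{\log1/\eps}$&$n^{-1/2}$&$n^{-3/4}(\log n)^{1/4}$&$n^{-3/4}$\\
$s>1$, $\beta s=1$&$\eps(\log1/\eps)^{\frac s{1+s}}$&$n^{-1/2}(\log n)^{\frac s{1+s}}$&$n^{-3/4}(\log n)^{\frac s{2+2s}}$&$n^{-3/4}\sqrt{\log\log n}$\\
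$s<1$ or $\beta s<1$&$\eps^\theta$&$n^{-\theta/2}$&$n^{-1/2-\theta/4}$&$n^{-3/4}\sqrt{\log n}$\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:upper} proves the upper bounds in Theorem~\ref{thm:pop}, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} treats the sample quantile. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:inf} gives the consequences for inference. A smoothing kernel is constructed in the Appendix.

\section{Symmetric Difference Bounds from Projected Densities}\label{sec:upper}

Fix an integer $m$ with $2m>\max\{s,\beta\}$, and let $\psi(v)=\{v^2/(1+v^2)\}^m$. The weight $\psi(V/\ell)$ is a smooth substitute for the indicator of $\{|V|>\ell\}$. We choose this weight because it can be recovered from projected densities through an elliptic equation.

\subsection{Tail mass near a hyperplane}

\begin{lemma}[Weighted density bound]\label{lem:key}
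Let $\beta>0$ and let $(U,V)$ be a random pair. Suppose that for $|\tau|\le1$ the variable $U+\tau V$ has a density $g(\tau,\cdot)$ on $[-1,1]$, and that $\|g\|_{C^\beta([-1,1]^2)}\le M$. Then for $\ell\ge1$, $0<h\le1/2$ and every interval $I\subset(-1/2,1/2)$,
\[
\E\big[\psi(V/\ell)\mathbf 1\{U\in I\}\big]\le C|I|\Big\{(h/\ell)^\beta+h^{-1}\E\psi(V/\ell)\Big\}.
\]
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\R^2)$, let $\mathcal X\phi(u,v)=\int\phi(x,u+xv)\,dx$. The derivative of $x\mapsto\phi(x,u+xv)$ integrates to zero, so $\mathcal X(\partial_x\phi)=-v\,\mathcal X(\partial_y\phi)$. Iterating, with $\Delta=\partial_x^2+\partial_y^2$, gives
\[
\mathcal X(\partial_x^{2m}\phi)=v^{2m}\mathcal X(\partial_y^{2m}\phi),\qquad
\mathcal X(\Delta^m\phi)=(1+v^2)^m\mathcal X(\partial_y^{2m}\phi).
\]
Hence $\psi(v)\mathcal X(\Delta^m\phi)=\mathcal X(\partial_x^{2m}\phi)$. The formula $\Lambda(\phi)=\E[\psi(V/\ell)\,\mathcal X\phi(U,V/\ell)]$ defines a locally finite positive measure on the plane. For $\phi$ supported in $(-1,1)^2$, Fubini's theorem now yields
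\begin{equation}\label{elliptic}
\Lambda(\Delta^m\phi)=\iint\partial_x^{2m}\phi(x,y)\,g(x/\ell,y)\,dx\,dy.
\end{equation}

By Lemma~\ref{lem:kernel} in the Appendix, there are smooth $\Phi$ and $H$, compactly supported in the open unit disc, with $\int\Phi=1$ and $4\Phi(2\,\cdot)-\Phi=\Delta^mH$. For $z\in(-1/2,1/2)^2$ and $\eta\le1/2$, put $\Phi_{\eta,z}=\eta^{-2}\Phi((\cdot-z)/\eta)$. By \eqref{elliptic} and a change of variables,
\[
\Lambda(\Phi_{\eta/2,z})-\Lambda(\Phi_{\eta,z})=\iint\partial_x^{2m}H(x,y)\,g\Big(\frac{z_1+\eta x}{\ell},\,z_2+\eta y\Big)dx\,dy.
\]
For each $y$, the function $\partial_x^{2m}H(\cdot,y)$ is orthogonal to all polynomials of degree less than $2m$. Subtracting the Taylor polynomial in $x$ of degree $\lceil\beta\rceil-1$ therefore bounds the integral by $C(\eta/\ell)^\beta$ in absolute value. Also $|\mathcal X\Phi_{h,z}|\le2\|\Phi\|_\infty/h$, so $|\Lambda(\Phi_{h,z})|\le Ch^{-1}\E\psi(V/\ell)$. Summing over $\eta=h,h/2,h/4,\dots$ gives, for all $j\ge0$,
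\[
|\Lambda(\Phi_{2^{-j}h,z})|\le\Theta:=C\{(h/\ell)^\beta+h^{-1}\E\psi(V/\ell)\}.
\]

Let $\phi\ge0$ be smooth with compact support in $(-1/2,1/2)^2$. As $j\to\infty$, the functions $\int\phi(z)\Phi_{2^{-j}h,z}\,dz$ converge uniformly to $\phi$ and remain supported in $[-1,1]^2$. Thus $\Lambda(\phi)\le\Theta\int\phi$. Take $\phi(x,y)=\phi_1(x)\phi_2(y)$, where $\phi_1$ is a probability density whose support shrinks to $0$. Bounded convergence gives $\E[\psi(V/\ell)\phi_2(U)]\le\Theta\int\phi_2$ for every smooth $\phi_2\ge0$ with compact support in $(-1/2,1/2)$. This proves the claim.
\end{proof}

The telescoping step is the usual one in interior Schauder estimates. The principle that local line integrals control the part of a function that is visible from them belongs to local tomography; see \cite{quinto}. Here it is needed with explicit dependence on $\ell$.

Partition $\R^p$ into $S_0=\{\|r\|\le1\}$ and the shells $S_k=\{2^{k-1}<\|r\|\le2^k\}$, $k\ge1$. Let $T_0=1$, and let $T_k=\E\min\{1,(2^{-k}\|R\|)^{2m}\}$ for $k\ge1$. Since $2m>s$, we have $\sum_k2^{ks}\min\{1,(2^{-k}x)^{2m}\}\le Cx^s$ for $x\ge0$. Therefore
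\begin{equation}\label{Tk}
P(S_k)\le4^mT_k,\qquad\sum_{k\ge0}2^{ks}T_k\le C.
\end{equation}

\begin{lemma}[Projected density of a shell]\label{lem:shell}
Let $P\in\mathcal P_{s,\beta}$ and $\kappa=\min\{s,\beta(1+s)/(1+\beta)\}$. For $k\ge0$, $\|w-w_0\|\le a/2$ and every interval $I\subset[q_0-a/8,q_0+a/8]$,
\[
P\big(R\in S_k,\ L(w)\in I\big)\le C|I|\Big\{T_k+(2^{-k}T_k)^{\beta/(1+\beta)}\Big\}\le C|I|\,2^{-k\kappa}.
\]
\end{lemma}

\begin{proof}
If $\beta=0$ or $k=0$, use $f\le M$. Otherwise let $e_j$ be a coordinate vector, $U=2(L(w)-q_0)/a$ and $V=-e_j^\top R$. Then $U+\tau V$ has density $\frac a2f(w+\frac a2\tau e_j,\,q_0+\frac a2y)$ at $y\in[-1,1]$. Apply Lemma~\ref{lem:key} with $\ell=2^k$, noting that $\E\psi(V/\ell)\le T_k$. On $S_k$, some coordinate has absolute value at least $2^k/(2\sqrt p)$. Summing over $j$ bounds the probability by $C|I|\{(2^{-k}h)^\beta+T_k/h\}$.

Take $h=(2^{k\beta}T_k)^{1/(1+\beta)}$ if this is at most $1/2$. Both terms then equal $(2^{-k}T_k)^{\beta/(1+\beta)}$. If it exceeds $1/2$, then $2^{-k\beta}\le2^{1+\beta}T_k$, and $h=1/2$ gives the bound $C|I|T_k$. The last inequality of the lemma follows from \eqref{Tk}.
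\end{proof}

\subsection{The population bounds}

Let $G_\eps=\{r:|w_0^\top r+q_0|\le\eps(1+\|r\|)\}$. If $r\in A_{w,t}\triangle B$, then
\begin{equation}\label{incl}
|w_0^\top r+q_0|\le|t-q_0|+\|w-w_0\|\,\|r\|,
\end{equation}
as in \cite[Lemma~3]{source}. Thus $G_\eps$ contains every symmetric difference in Theorem~\ref{thm:pop}.

\begin{proposition}[Upper bounds]\label{prop:upper}
For $P\in\mathcal P_{s,\beta}$, we have $P(G_\eps)\le C\omega(\eps)$, and $|D_1(w)|\le C\omega^\circ(\eps)$ whenever $\|w-w_0\|\le\eps$.
\end{proposition}

\begin{proof}
On $G_\eps\cap S_k$ we have $|L(w_0)-q_0|\le2^{k+1}\eps$. It follows that
\[
P(G_\eps\cap S_k)\le C\min\Big\{T_k,\ \eps2^k\big[T_k+(2^{-k}T_k)^{\beta/(1+\beta)}\big]\Big\}.
\]
Indeed, \eqref{Tk} and Lemma~\ref{lem:shell} give this when $2^{k+1}\eps\le a/8$, and \eqref{Tk} alone gives it otherwise. Write $b_k=2^{ks}T_k$, so that $\sum b_k\le C$ and $\sum_kT_k\min\{1,\eps2^k\}\le C\eps^{\min\{1,s\}}$. Splitting the remaining sum at any integer $k_0\ge1$ gives
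\begin{equation}\label{split}
P(G_\eps)\le C\Big\{\eps^{\min\{1,s\}}+\eps\sum_{k\le k_0}b_k^{\beta/(1+\beta)}\,2^{k(1-\beta s)/(1+\beta)}+2^{-k_0s}\Big\}.
\end{equation}
If $\beta s>1$, let $k_0\to\infty$; the series is bounded. If $\beta s<1$, take $2^{k_0}\asymp\eps^{-(1+\beta)/(1+s)}$; the last two terms are $O(\eps^{s(1+\beta)/(1+s)})$. If $\beta s=1$, take $k_0=\lceil s^{-1}\log_2(1/\eps)\rceil$; H\"older's inequality bounds the sum by $Ck_0^{1/(1+\beta)}=Ck_0^{s/(1+s)}$. In each case $P(G_\eps)\le C\omega(\eps)$.

Since $f\ge1/M$, the second claim follows once $|F(w,q_0)-\alpha|\le C\omega^\circ(\eps)$. The first claim gives this unless $s=\beta=1$. In that case let $0<\delta<a$ and $\zeta_\delta(x)=\delta^{-1}\int_{q_0}^{q_0+\delta}\mathbf 1\{x\le y\}\,dy$. Then
\begin{equation}\label{ramp}
F(w,q_0)=\E\zeta_\delta(L(w))-\frac1\delta\int_{q_0}^{q_0+\delta}\int_{q_0}^yf(w,t)\,dt\,dy.
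\end{equation}
The two terms are Lipschitz in $w$, with constants $\E\|R\|/\delta$ and $M\delta$. Take $\delta=a/2$.
\end{proof}

\subsection{Interpreting the bounds}

Lemma~\ref{lem:shell} implies that $P(\|R\|>x\mid L(w)=t)\le Cx^{-\kappa}$ for almost every $t$ near $q_0$. Information on conditional laws is therefore already contained in the projected densities. The reason is that a cluster of mass at distance $\ell$ moves $\ell$ times faster than the bulk as the direction turns. If it is concentrated near the hyperplane, it makes $f$ rough in $w$. The main work in Lemma~\ref{lem:key} is to show that mass elsewhere cannot cancel this roughness. When $\beta s=1$, all scales can contribute equally to \eqref{split}, and this produces the logarithm.

\section{Perturbations of the Multivariate $t_\nu$ Distribution}\label{sec:lower}

We first construct measures on the $(u,v)$-plane and then add them to a multivariate $t$ law. For a planar measure $\mu$, let $g_\mu(\tau,\cdot)$ be the density of its image under $u+\tau v$. For $0\le\tau\le1$, the masses that leave and enter the half-plane are
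\[
\mathrm{out}_\mu(\tau)=\mu\{u\le0<u+\tau v\},\qquad\mathrm{in}_\mu(\tau)=\mu\{u+\tau v\le0<u\}.
\]

\subsection{A measure whose projected density does not depend on the direction}

Let $\ell\ge2$ and $\sigma\in\{0,1/2\}$. Map the measure $(1/|\sin\vartheta|+\sigma\operatorname{sgn}\sin\vartheta)\,d\vartheta$ on $(-\pi,\pi)$ to the plane by $\vartheta\mapsto(4\cos\vartheta,\ell\sin\vartheta)$. Let $\gamma_{\ell,\sigma}$ be the restriction of the image to $\{|v|\ge1\}$.

\begin{lemma}[Ellipse]\label{lem:ellipse}
The measure $\gamma=\gamma_{\ell,\sigma}$ satisfies $g_\gamma(\tau,y)=8/(16-y^2)$ on $[-1,1]^2$. For $0\le\tau\le1$,
\[
\mathrm{in}_\gamma(\tau)\ge\tfrac12\arctan(\tau\ell/4),\qquad
\mathrm{out}_\gamma(\tau)-\mathrm{in}_\gamma(\tau)=2\sigma\arctan(\tau\ell/4).
\]
Moreover, $|\gamma|\le C\log\ell$ and $\int|v|^s\,d\gamma\le C\ell^s$.
\end{lemma}

\begin{proof}
The points removed by the restriction have $|u|>3$ and $|v|<1$. For $|\tau|\le1$ they satisfy $|u+\tau v|>2$ and do not change sides, so we may ignore the restriction in the first two claims.

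Put $b=\tau\ell$ and $\varpi=(16+b^2-y^2)^{1/2}$. For $|y|<4$, the equation $4\cos\vartheta+b\sin\vartheta=y$ has two solutions. At both, the derivative of its left side has absolute value $\varpi$. Their sines are the roots $x_\pm=(by\pm4\varpi)/(16+b^2)$ of
\[
(16+b^2)x^2-2byx+y^2-16=0.
\]
The product of the roots is $-(16-y^2)/(16+b^2)<0$. The terms involving $\sigma$ therefore cancel, and
\[
g_\gamma(\tau,y)=\frac1\varpi\Big(\frac1{|x_+|}+\frac1{|x_-|}\Big)=\frac{x_+-x_-}{\varpi\,|x_+x_-|}=\frac8{16-y^2}.
\]
The outgoing points form the arc $\pi/2\le\vartheta<\pi/2+\arctan(b/4)$. Up to endpoints, the incoming points form the antipodal arc. This gives the second claim. The last claim follows by integrating $|\sin\vartheta|^{-1}$ over $\{|\sin\vartheta|\ge1/\ell\}$ and $|\sin\vartheta|^{s-1}$ over the circle.
\end{proof}

After an affine change of coordinates, the cancellation above is the classical theorem on intersecting chords of a circle.

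\subsection{Extremal planar measures}

\begin{lemma}[Planar examples]\label{lem:planar}
For each small $\eps$, there is a finite positive measure $\mu=\mu_\eps$ on the plane such that
\begin{enumerate}
\item $\int(1+|u|+|v|)^s\,d\mu\le C$ and $\mu\{u\le0\}=|\mu|/2$;
\item $\|g_\mu\|_{C^\beta([-1,1]^2)}\le C$;
\item $\mathrm{in}_\mu(\eps)\ge c\,\omega(\eps)$, $\ \mathrm{out}_\mu(\eps)-\mathrm{in}_\mu(\eps)\ge c\,\omega^\circ(\eps)$, and $\mathrm{out}_\mu\ge\mathrm{in}_\mu$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be a smooth even probability density supported in $[-1,1]$, with $\varphi(0)>0$. For $\ell\ge1$, $0<\eta\le1/\ell$ and $\sigma\in\{0,1/2\}$, the \emph{block} $(\ell,\eta,\sigma)$ is the measure
\[
\eta^\beta\varphi\Big(\frac u{\ell\eta}\Big)du\otimes\Big\{\frac{1+\sigma}2\,\delta_\ell+\frac{1-\sigma}2\,\delta_{-\ell}\Big\}(dv).
\]
It is even in $u$, and it contributes at most $3^s\ell^{1+s}\eta^{1+\beta}$ to the integral in (1). Its projected density is
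\[
g(\tau,y)=\eta^\beta\sum_\pm\frac{1\pm\sigma}2\,\varphi\Big(\frac y{\ell\eta}\mp\frac\tau\eta\Big).
\]
Consequently,
\begin{equation}\label{blockH}
|g|\le C\eta^\beta,\qquad|g(z)-g(z')|\le C\eta^\beta\min\{1,\|z-z'\|/\eta\}.
\end{equation}
Its outgoing and incoming masses are $\frac{1\pm\sigma}2\,\ell\eta^{1+\beta}\int_0^{\tau/\eta}\varphi$. At $\tau=\eps\le\eta$, both are at least $c\ell\eta^\beta\eps$, and so is their difference when $\sigma=1/2$. Four cases cover all $(s,\beta)$.

\smallskip\noindent\textbf{Case 1: $s\ge1$ and $\beta s>1$.} Take the block $(1,1,1/2)$. Its projected density is a fixed smooth function, and $\omega(\eps)=\eps$.

\smallskip\noindent\textbf{Case 2: $\beta\le s$ and $\beta s<1$.} Take the block $(\ell,\eps,1/2)$ with $\ell=\eps^{-(1+\beta)/(1+s)}\le1/\eps$. Then $\ell^{1+s}\eps^{1+\beta}=1$ and $\ell\eps^{1+\beta}=\omega(\eps)$. Since $\beta<1$, property (2) follows from \eqref{blockH}.

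\smallskip\noindent\textbf{Case 3: $s\ge1$ and $\beta s=1$.} Let $N=\lfloor\frac12\log_2(1/\eps)\rfloor$. Add the blocks $(\ell_k,\eta_k,\sigma)$ for $N<k\le2N$, where
\[
\eta_k=2^{-k},\qquad\ell_k=N^{-1/(1+s)}2^{k\beta}.
\]
For large $N$ we have $\eps\le\eta_k\le1/\ell_k\le1$. Since $\ell_k^{1+s}\eta_k^{1+\beta}=1/N$, property (1) holds. Since $\ell_k\eta_k^\beta=N^{-1/(1+s)}$, the total incoming mass is at least $cN^{s/(1+s)}\eps\ge c\,\omega(\eps)$.

If $\beta<1$, take $\sigma=1/2$. Then (3) holds, and (2) follows from \eqref{blockH} and the bound $\sum_k2^{-k\beta}\min\{1,2^kx\}\le Cx^\beta$.

If $\beta=s=1$, take $\sigma=0$. Here $\ell_k\eta_k=N^{-1/2}$, so $|g_\mu|+|\partial_yg_\mu|\le C\sqrt N\,2^{-N}$. With $x=\sqrt N\,y$,
\[
\partial_\tau g_\mu(\tau,y)=\frac12\sum_{N<k\le2N}\big\{\varphi'(x+2^k\tau)-\varphi'(x-2^k\tau)\big\}.
\]
The terms with $2^k|\tau|\le2$ contribute at most $4\|\varphi''\|_\infty$ in total. A term with $2^k|\tau|>2$ vanishes unless $\big|2^k|\tau|-|x|\big|<1$, and this holds for at most one such $k$. Hence (2) holds. Finally, add the block $(1,1,1/2)$ to obtain $\mathrm{out}_\mu(\eps)-\mathrm{in}_\mu(\eps)\ge c\eps$.

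\smallskip\noindent\textbf{Case 4: $s<1$ and $\beta>s$.} Here $\omega(\eps)=\eps^s$. Take $\mu=\eps^s\gamma_{1/\eps,1/2}$, which is even in $u$, and apply Lemma~\ref{lem:ellipse}.
\end{proof}

\subsection{The population lower bounds}

Let $P_0$ be a nondegenerate multivariate $t_\nu$ law with $\nu>\max\{s,1\}$ and $P_0(B)=\alpha$. Choose a unit vector $e\perp w_0$ and put $w_\tau=w_0+\tau e$. Changing the sign of $e$ if necessary, assume that $\tau\mapsto P_0(A_{w_\tau,q_0})$ has a nonpositive derivative at $0$.

We use the affine coordinates $(u,\mathbf v)$ on $\R^p$, where $u=-w_0^\top r-q_0$ and $\mathbf v$ is the orthogonal projection of $-r$ onto $w_0^\perp$. A planar measure is regarded as a measure on $\R^p$ through $\mathbf v=ve$. Each $w$ near $w_0$ can be written uniquely as $\chi(w_0+z)$ with $\chi>0$ and $z\perp w_0$. Then
\[
A_{w,t}=\{u+z^\top\mathbf v\le y\},\qquad y=t/\chi-q_0.
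\]
Take $a$ so small that $\chi\ge1/2$, $\|z\|\le1$ and $|y|\le1$ on $\mathcal W$. Let $\Pi$ be the uniform law on $\{3\le|u|\le4,\ \|\mathbf v\|\le1\}$. It satisfies $\Pi(A_{w,t})=1/2$ on $\mathcal W$, and $\Pi\le CP_0$. For a sufficiently small constant $\lambda>0$,
\begin{equation}\label{Peps}
P^{\eps}=P_0+\lambda(\mu_\eps-|\mu_\eps|\,\Pi)
\end{equation}
is therefore a probability measure with $P^\eps\ge\frac12P_0+\lambda\mu_\eps$.

\begin{proposition}[Lower bounds]\label{prop:lower}
For $M$ large enough, independently of $\eps$, the law $P^\eps$ belongs to $\mathcal P_{s,\beta}$. It satisfies $P^\eps(A_{w_\eps,t}\triangle B)\ge c\,\omega(\eps)$ for every $t\in\R$, and $D_1(w_\eps)\ge c\,\omega^\circ(\eps)$.
\end{proposition}

\begin{proof}
On $\mathcal W$, the projected density of $P^\eps$ is that of $P_0$, which is smooth and positive, plus $\lambda\chi^{-1}g_{\mu_\eps}(z^\top e,y)\ge0$. Since $(\chi,z,y)$ is a smooth function of $(w,t)$, properties (1) and (2) of Lemma~\ref{lem:planar} give membership in the class.

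For $t\ge q_0$ the symmetric difference contains the incoming points, and for $t\le q_0$ it contains the outgoing points. Property (3) gives the first bound. By the choice of $e$,
\begin{equation}\label{flux}
\alpha-P^\eps(A_{w_\eps,q_0})\ge\lambda\{\mathrm{out}_{\mu_\eps}(\eps)-\mathrm{in}_{\mu_\eps}(\eps)\}-C\eps^2\ge c\,\omega^\circ(\eps).
\end{equation}
The second bound follows because $f\le M$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove Theorem~\ref{thm:pop}.

\paragraph{A single law.} The moduli cannot be improved even if the constants are allowed to depend on $P$. Let $\delta(\eps)>0$ tend to zero with $\eps$. Choose small $\eps_j$ with $\delta(\eps_j)+\eps_j\le4^{-j}$, and let $P=\sum_{j\ge1}2^{-j}P^{\eps_j}\in\mathcal P_{s,\beta}$. Then $P(A_{w_{\eps_j},q_0}\triangle B)\ge c2^{-j}\omega(\eps_j)$. Every component has $\mathrm{out}\ge\mathrm{in}$, so the argument for \eqref{flux} also gives $D_1(w_{\eps_j})\ge c2^{-j}\omega^\circ(\eps_j)$ for large $j$. For this $P$, the two quantities are not $O(\delta(\eps)\omega(\eps))$ and $O(\delta(\eps)\omega^\circ(\eps))$, respectively.

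\subsection{A law with the same local projections as $t_\nu$}

Integrals over the lines that meet a small region do not determine a function. This is the classical nonuniqueness in the interior problem of tomography \cite[Chapter~VI]{natterer}. The next result shows that this nonuniqueness can change the exponent of stability.

\begin{theorem}[Equal local projections, different stability]\label{thm:same}
Let $0<s_0<1$. There is a law $P$ with finite moments of every order less than $s_0$ such that $P(A_{w,t})=P_0(A_{w,t})$ for all $(w,t)\in\mathcal W$, while
\[
P(A_{w_\eps,t}\triangle B)\ge c\,\eps^{s_0}\qquad\text{for all }0<\eps\le1/2\text{ and }t\in\R.
\]
\end{theorem}

\begin{proof}
Embed $\gamma_{\ell,0}$ along any unit vector $e'\perp w_0$. By central symmetry and Lemma~\ref{lem:ellipse}, for $(w,t)\in\mathcal W$,
\begin{equation}\label{half}
\gamma_{\ell,0}(A_{w,t})=\frac{|\gamma_{\ell,0}|}2+\int_0^y\frac{8\,dx}{16-x^2}.
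\end{equation}
Let $\gamma^*$ be the average of these measures, with $\ell$ uniform on $[2,3]$ and $e'$ uniform on the unit sphere of $w_0^\perp$. The map $(\vartheta,\ell)\mapsto(u,v)$ is injective where $|v|\ge1$, and there its Jacobian has absolute value $4\sin^2\vartheta\ge4/9$. The average over $\ell$ thus has a bounded planar density supported in $\{|u|\le4,\ 1\le|v|\le3\}$. Hence $\gamma^*$ has a bounded density of compact support in $\R^p$, and $\gamma^*\le CP_0$.

For $j\ge1$, embed $\gamma_{2^j,0}$ along $e$ and put
\[
\xi_j=\gamma_{2^j,0}-\gamma^*-(|\gamma_{2^j,0}|-|\gamma^*|)\,\Pi.
\]
This signed measure has total mass zero, and \eqref{half} gives $\xi_j(A_{w,t})=0$ on $\mathcal W$. Also $\xi_j\ge\gamma_{2^j,0}-CjP_0$. For small $\lambda>0$, the measure $P=P_0+\lambda\sum_j2^{-js_0}\xi_j$ is therefore a probability law that dominates each $\lambda2^{-js_0}\gamma_{2^j,0}$. For $s'<s_0$, its moment of order $s'$ is at most a constant times $1+\sum_j2^{-js_0}(j+2^{js'})$, which is finite. Finally, choose $j$ with $1\le2^j\eps<2$. By Lemma~\ref{lem:ellipse}, the incoming and outgoing masses of $\gamma_{2^j,0}$ at $\eps$ are both at least $\frac12\arctan\frac14$.
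\end{proof}

\section{Main Stability Theorem}\label{sec:main}

We now combine the shell bound, the population moduli and the examples. Let $\eps_n=n^{-1/2}$ and
\[
\rho_{1,n}=\omega^\circ(\eps_n),\qquad
\rho_{2,n}=\sqrt{\frac{\omega(\eps_n)}n},\qquad
\rho_{3,n}=n^{-3/4}\sqrt{\log\frac{2\,\omega^\circ(\eps_n)}{\eps_n}}.
\]

\begin{theorem}[Exact rates in the Q-Q decomposition]\label{thm:main}
Let $s>0$ and $\beta\ge0$. For the statements about $D_3$, assume $\beta\ge1/2$.
\begin{enumerate}
\item For every $K\ge1$, the suprema of $|D_1(w)|$, $|\Omega_n(w)|$ and $|D_3(w)|$ over $\|w-w_0\|\le K\eps_n$ are $O(\rho_{1,n})$, $O_P(\rho_{2,n})$ and $O_P(\rho_{3,n})$, uniformly over $P\in\mathcal P_{s,\beta}$. The same orders hold in probability at any $\sqrt n$-consistent $\hat w$, whatever its dependence on the sample.
\item There is $c>0$ with the following property. For all large $n$, under the law $P^{\eps_n}$ and with $K=1$, the $i$th of these three suprema is at least $c\rho_{i,n}$ with probability at least $c$.
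\end{enumerate}
\end{theorem}

\begin{proof}
The statements about $D_1$ are Propositions~\ref{prop:upper} and~\ref{prop:lower}. In Steps 1 and 2, $\eps=K\eps_n$ and constants may depend on $K$. In Steps 3 and 4, $\eps=\eps_n$ and $P=P^{\eps}$.

\smallskip\noindent\textbf{Step 1: upper bound for $\Omega_n$.}
By \eqref{incl} and the bound on $D_1$, all sets $A_{w,q_\alpha(w)}\triangle B$ with $\|w-w_0\|\le\eps$ lie in
\[
G=\{r:|w_0^\top r+q_0|\le C\omega(\eps)\}\cup G_{2\eps}.
\]
Proposition~\ref{prop:upper} gives $P(G)\le C\omega(\eps)$. Apply \eqref{maximal} with $\Gamma=1$ to the sets $(A_{w,t}\setminus B)\cap G$ and $(B\setminus A_{w,t})\cap G$. This gives $\E\sup|\Omega_n|\le C\rho_{2,n}$.

\smallskip\noindent\textbf{Step 2: upper bound for $D_3$.}
Choose $J=C\omega^\circ(\eps)/\eps\ge1$ so that $|D_1(w)|\le J\eps$ for $\|w-w_0\|\le\eps$. Let $\Xi$ be the supremum of $|P_n-P|$ over the slabs $A_{w,t'}\setminus A_{w,t}$ with
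\[
\|w-w_0\|<2\eps,\qquad|t-q_0|<3J\eps,\qquad0<t'-t<2\eps.
\]
By Lemma~\ref{lem:shell}, the intersection of such a slab with $S_k$ has probability at most $C2^{-k\kappa}\eps$, where $\kappa>0$. All these intersections lie in $\{|w_0^\top r+q_0|\le(5J+2^{k+1})\eps\}$. This set has probability at most $C(J+2^k)\eps$: use $f\le M$ if its half-width is at most $a$, and the bound $1$ otherwise. Apply \eqref{maximal} on each shell $k\le k_n=\lceil s^{-1}\log_2n\rceil$, with $\Gamma=CJ2^{k(1+\kappa)}$. The remaining shells have total probability at most $M/n$. Hence
\[
\E\,\Xi\le C\sum_{k\le k_n}\left\{\sqrt{\frac{2^{-k\kappa}\eps\,(k+\log2J)}n}+\frac{k+\log2J}n\right\}+\frac{2M}n\le C\rho_{3,n}.
\]

The event $\sup|F_n-F|\le\eps/(2M)$ has probability at least $1-C_0/K$, where $C_0$ does not depend on $K$. On this event $|D_2(w)|\le\eps/2$. Since $\beta\ge1/2$, for $|y|\le\eps$ we have
\[
\big|F_n(w,q_\alpha(w)+y)-\alpha-f(w,q_\alpha(w))\{y-D_2(w)\}\big|\le\Xi+C\eps^{3/2}.
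\]
Let $\delta=2M(\Xi+C\eps^{3/2})$, which is at most $\eps/2$ with probability tending to one. When both events hold, $F_n(w,q_\alpha(w)+y)-\alpha$ is positive at $y=D_2(w)+\delta$ and negative at $y=D_2(w)-\delta$. Thus $|D_3(w)|\le\delta=O_P(\rho_{3,n})$ for all $\|w-w_0\|\le\eps$. Increasing $K$ only increases the supremum and makes $C_0/K$ arbitrarily small. This proves (1).

\smallskip\noindent\textbf{Step 3: lower bound for $\Omega_n$.}
Let $A=A_{w_\eps,q_\alpha(w_\eps)}$. Then $\Omega_n(w_\eps)$ is the sample mean of $\mathbf 1_A-\mathbf 1_B$, which has mean zero. Its variance and third absolute moment both equal $P(A\triangle B)$, which is at least $c\,\omega(\eps)$ by Proposition~\ref{prop:lower}. Since $n\omega(\eps)\to\infty$, the Berry--Esseen theorem gives the claim.

\smallskip\noindent\textbf{Step 4: lower bound for $D_3$.}
We find directions at which the remainders are conditionally independent. Conditioning on the observations outside a slab is also used for lower bounds in \cite{ac}.

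The function $\tau\mapsto D_1(w_\tau)$ is continuous on $[0,\eps]$, because $F$ is continuous and strictly increasing in $t$ in the interior of $\mathcal W$. Put
\[
b=8M,\qquad J=1+\Big\lfloor\frac{D_1(w_\eps)}{(b+2)\eps}\Big\rfloor.
\]
Then $J\asymp\omega^\circ(\eps)/\eps$ and $J\le\sqrt n$. For $0\le j<J$, choose $\tau_j\in[0,\eps]$ with $D_1(w_{\tau_j})=j(b+2)\eps$, taking $\tau_0=0$. Write $w^j=w_{\tau_j}$.

The losses in these directions depend only on $u$ and $v=e^\top\mathbf v$. Since $P\ge P_0/2$, the law of $(u,v)$ is a mixture in which the uniform law on $[-1,1]^2$ has a fixed weight $c_0>0$. Call an observation \emph{marked} if it is drawn from this component. Define the cells
\[
Q_j=\{(u,v):|v|\le1,\ 0<u+\tau_jv-j(b+2)\eps\le b\eps\}\subset[-1,1]^2.
\]
Because $|\tau_i-\tau_j|\le\eps$, the function $u+\tau_jv-j(b+2)\eps$ is negative on $Q_i$ for $i<j$ and exceeds $b\eps$ on $Q_i$ for $i>j$. In particular, the cells are disjoint.

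Let $\mathcal G$ be the $\sigma$-field that records the cell of each marked observation in $\bigcup_jQ_j$, and the value of every other observation. Let $N_j$ be the number of marked observations in $Q_j$. For $0\le x\le1$,
\[
nF_n\big(w^j,q_\alpha(w^j)+b\eps x\big)=Z_j(x)+Y_j(x),
\]
where $Y_j$ is the contribution of the marked observations in $Q_j$. The function $Z_j$ is nondecreasing and $\mathcal G$-measurable. Given $\mathcal G$, the processes $Y_j$ are independent and $Y_j(x)\sim\mathrm{Bin}(N_j,x)$. Since $Y_j(0)=0$, the variable $x_j=D_2(w^j)/(b\eps)$ is $\mathcal G$-measurable.

Let $\delta=c_1n^{-1/4}\sqrt{\log2J}$, with $c_1>0$ to be chosen. Let $\mathcal A\in\mathcal G$ be the event that, for all $j$,
\[
\frac1{8M^2}\le x_j\le\frac12,\qquad c\sqrt n\le N_j\le C\sqrt n,\qquad Z_j(x_j+\delta)-Z_j(x_j-\delta)\le6Mb\sqrt n\,\delta.
\]
Its probability is bounded away from zero. The first condition holds if $\sqrt n\{\alpha-F_n(w_0,q_0)\}\in[2,3]$ and $\sqrt n\max_j|\Omega_n(w^j)|\le1$. By the central limit theorem and Step~1, this event has a positive limiting probability. The second condition holds with probability tending to one, by Chernoff's bound for $N_j\sim\mathrm{Bin}(n,c_0b\eps/2)$. For the third, consider the slabs in direction $w^j$ given by $i\delta<x\le(i+3)\delta$, $0\le i\le1/\delta$. Each contains a binomial number of observations with mean at most $3Mb\sqrt n\,\delta$. By Chernoff's bound, this number exceeds $6Mb\sqrt n\,\delta$ with probability at most $\exp(-Mb\sqrt n\,\delta)$. A union bound over the $O(n)$ slabs completes the check.

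On $\mathcal A$, the inequality $|D_3(w^j)|<b\eps\delta$ implies
\[
Z_j(x_j-\delta)+Y_j(x_j-\delta)<n\alpha\le Z_j(x_j+\delta)+Y_j(x_j+\delta).
\]
If $n\alpha\ge Z_j(x_j)+N_jx_j$, the right inequality forces $Y_j(x_j+\delta)\ge(x_j+\delta)N_j-C\sqrt n\,\delta$. Otherwise, the left inequality forces $Y_j(x_j-\delta)\le(x_j-\delta)N_j+C\sqrt n\,\delta$. Which case applies is determined by $\mathcal G$. In either case, the binomial variable has standard deviation of order $n^{1/4}$, and the permitted one-sided deviation is at most $z=C_1c_1\sqrt{\log2J}$ standard deviations. Here $C_1$ does not depend on $c_1$. Take $c_1=1/(2C_1)$. By the Berry--Esseen theorem and $J\le\sqrt n$, on $\mathcal A$,
\[
\Pr\big(|D_3(w^j)|\ge b\eps\delta\mid\mathcal G\big)\ge c\exp(-z^2)-Cn^{-1/4}\ge cJ^{-1/4}.
\]
The binomial events that give this bound are conditionally independent across $j$. Hence $\max_j|D_3(w^j)|\ge b\eps\delta$ with conditional probability at least $1-\exp(-cJ^{3/4})\ge1-\exp(-c)$. Since $b\eps\delta\asymp\rho_{3,n}$, this proves (2).
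\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Which of the earlier bounds can be improved}

At $s=1$ and $\beta=0$, Theorem~\ref{thm:pop} gives $\sqrt\eps$. Lemma~1 of \cite{source} is therefore optimal under its own hypotheses. Adding the Lipschitz condition from Theorem~4 of \cite{source} moves the problem to the second row of Table~\ref{tab}. Any moment of order greater than one then moves it to the first row, which contains every nondegenerate multivariate $t_\nu$ law with $\nu>1$.

Without a finite mean, the oscillation assumption of \cite{source} does not follow from the local projected laws. For the law in Theorem~\ref{thm:same}, these are exactly Student laws. Nevertheless, Step~3 shows that $|\Omega_n(w_{\eps_n})|\ge cn^{-1/2-s_0/4}$ with probability bounded away from zero.

\subsection{The effect of $D_1$ on $D_3$}

The decomposition separates the sources of error, but their worst-case sizes are linked by $\rho_{3,n}=n^{-3/4}\{\log(2\sqrt n\,\rho_{1,n})\}^{1/2}$. If $D_1$ exceeds the sampling scale by a factor $J$, the quantile passes through about $J$ separate slabs as the direction varies. The estimator can select the largest of the resulting remainders.

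\subsection{Scope of the lower bounds}

The lower bounds are worst-case over laws and over $\sqrt n$-consistent estimators, which is the class of estimators allowed in \cite{source}. For $D_1$ and $\Omega_n$, the deterministic sequence $w_0+n^{-1/2}e$ attains them. For $D_3$, the estimator selects the worst of the directions $w^j$ using the sample, and a particular portfolio rule may do better. We have not determined the order of $D_3$ for $\beta<1/2$, where the Taylor error in Step~2 can dominate.

\section{Consequences for Inference}\label{sec:inf}

\begin{corollary}[$\sqrt n$-consistency of estimated Value-at-Risk]
The relation $\hat q_\alpha(\hat w)-q_0=O_P(n^{-1/2})$ holds for every $P\in\mathcal P_{s,\beta}$ and every $\sqrt n$-consistent $\hat w$ if and only if either $s\ge1$ and $\beta s>1$, or $s=\beta=1$. For $P\in\mathcal P_{1,1}$, the map $q_\alpha$ is differentiable at $w_0$, and
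\begin{equation}\label{expansion}
\hat q_\alpha(\hat w)-q_0=\nabla q_\alpha(w_0)^\top(\hat w-w_0)+\frac{\alpha-F_n(w_0,q_0)}{f(w_0,q_0)}+o_P(n^{-1/2}).
\end{equation}
\end{corollary}

\begin{proof}
Since $\sup|F_n-F|=O_P(n^{-1/2})$ and $f\ge1/M$, we have $\hat q_\alpha(w)-q_\alpha(w)=O_P(n^{-1/2})$ uniformly near $w_0$. The listed pairs are exactly those with $\omega^\circ(\eps)=\eps$, so Proposition~\ref{prop:upper} gives sufficiency. For any other pair, use the single law constructed after Proposition~\ref{prop:lower}, with $\delta(\eps)=\eps/\omega^\circ(\eps)$ and with its sequence chosen among the numbers $n^{-1/2}$. Then $\sqrt n\,D_1(w_0+n^{-1/2}e)$ is unbounded.

Now let $P\in\mathcal P_{1,1}$. The first term of \eqref{ramp} is differentiable at $w_0$ by dominated convergence, since $L(w_0)$ has no atom at $q_0$ or $q_0+\delta$. The second term has Lipschitz constant $M\delta$. The gradients of the first term for two values $\delta,\delta'$ therefore differ by at most $M(\delta+\delta')$. They converge as $\delta\to0$, and their limit is the gradient of $F(\cdot,q_0)$ at $w_0$. Since $f$ is continuous and positive, $q_\alpha$ is differentiable at $w_0$. Theorem~\ref{thm:main} gives $D_2(\hat w)-D_2(w_0)=o_P(n^{-1/2})$ and $D_3(\hat w)=o_P(n^{-1/2})$, which proves \eqref{expansion}.
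\end{proof}

A finite mean and Lipschitz projected densities thus suffice for a first-order expansion. A confidence interval for $q_0$ must account for both leading terms in \eqref{expansion}, unless the first is $o_P(n^{-1/2})$.

\appendix
\section{The Smoothing Kernel}

\begin{lemma}\label{lem:kernel}
For every integer $m\ge1$, there are smooth functions $\Phi$ and $H$ on $\R^2$, compactly supported in the open unit disc, such that $\int\Phi=1$ and $4\Phi(2\,\cdot)-\Phi=\Delta^mH$.
\end{lemma}

\begin{proof}
A constant multiple of $\|z\|^{2m-2}\log\|z\|$ is a fundamental solution of $\Delta^m$ in the plane. Multiply it by a smooth cutoff that equals $1$ near the origin and has compact support in the open unit disc. Call the product $K$. Then $\Delta^mK=\delta_0-\Phi$, where $\Phi$ is smooth with compact support in the disc. Testing against the constant $1$ gives $\int\Phi=1$. Put $H=K-2^{2-2m}K(2\,\cdot)$. Since $4\delta_0(2\,\cdot)=\delta_0$, we obtain $\Delta^mH=4\Phi(2\,\cdot)-\Phi$. The right side is smooth, so $H$ is smooth by elliptic regularity.
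\end{proof}

\end{document}
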